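# Selecting Juries Strategically

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid affirmative-peremptory (HAP) methods let two litigants seat and strike panel members in a fixed order. Takatsuji (2026) identified the HAP methods under which each litigant *can* secure a proportional jury. I ask which jury is seated when both litigants maximize additive utilities under complete information. First, for every jury size $k\ge2$, I construct a Droop-proportional method and a panel for which the equilibrium fills all seats but one with people whom both litigants rank in the bottom $2/(k+1)$ of the panel. Second, I show that predicting the equilibrium of a given HAP method is PSPACE-complete, even with polynomially bounded integer utilities. Two-player picking games and veto games are each solved by a simple ordinal rule, so the hardness comes from mixing them. For every fixed $\varepsilon>0$, it persists among methods that are proportional up to $k^{\varepsilon}$ seats. Whether it persists under exact proportionality remains open.

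## 1 Introduction

A court that must reduce a qualified panel $P$ to a jury $J$ can give the litigants two instruments. A peremptory strike removes a panel member, and an affirmative seats one. Takatsuji (2026) showed that a suitable interleaving of the two lets each litigant guarantee that the people he or she likes are represented on the jury in proportion to their numbers on the panel. The guarantee is secured by sincere play: seat your best available person and strike your worst.

A litigant need not use a guarantee. When preferences are not exactly opposed, one side may leave an objectionable person for the other to strike. It may also seat someone it does not much like in order to redirect the other side's strikes. My question is which jury results when both sides reason in this way.

The answer can look nothing like the guarantee. Consider a panel of 312 from which 12 jurors are chosen. I give a Droop-proportional method and preferences under which litigant 2's favorite group has 264 members, so that she can guarantee it 10 seats. In equilibrium it gets none. Instead, 11 seats go to people from litigant 1's bottom twelve, all of whom he could have kept off the jury. Both litigants prefer every one of the 264 to every one of those 11.

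One might still hope for a simple description of equilibrium play. When the litigants only strike, or when one only seats and the other only strikes, the equilibrium is found by running a sincere procedure backward. My main result is that no efficient rule exists for general HAP methods unless P = PSPACE. Two litigants with additive utilities can be made to play an arbitrary Maker–Breaker game. This is so even for methods that consist of a run of affirmatives, a run of strikes, and the seating of the last person left.

Section 2 reviews earlier work, and Section 3 defines the game. Section 4 gives a proportional method whose equilibrium is well behaved, and Section 5 gives one whose equilibrium is not. Section 6 proves the main theorem. Section 7 extends it to nearly proportional methods, and Section 8 concludes.

## 2 Related Literature

Takatsuji (2026) defines HAP methods and characterizes the proportional ones. That paper shows that its sincere ordering procedure never seats one person while striking another whom both litigants prefer (Proposition 12). It also shows that sincerity need not be optimal (Proposition 13), but it does not solve the game. Cohen, Klement, Neeman and Solan (2026) study the equilibria of cut-and-choose jury selection, mainly for opposed preferences. De Clippel, Eliaz and Knight (2014) and Barberà and Coelho (2024) study other two-party procedures for appointing arbitrators and panels.

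The closest positive results are two reversal theorems. One concerns successive vetoes (Moulin, 1983; see also Pavloff, Cazenave and Lang, 2022). The other concerns two-agent picking sequences (Kohler and Chandrasekaran, 1971; Kalinowski, Narodytska, Walsh and Xia, 2013). Brams and Straffin (1979) showed that strategic drafting can hurt every team once there are three teams. Section 5 finds a Pareto-dominated outcome with two litigants.

The closest hardness results concern picking sequences. Kalinowski et al. (2013) prove PSPACE-hardness for additive utilities and an unbounded number of agents. Goldberg, Hollender and Tyrovolas (2026) prove it for two agents, one of whom has a submodular utility function that itself evaluates a Boolean formula. To my knowledge, no hardness result was known for two additive players who pick and veto. Gadgets in which players compete for a contested item are familiar from this literature. Here the players have only two rankings between them, and the instance is stored in the order of the strikes. The reduction is from the Maker–Breaker game of Schaefer (1978).

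## 3 Formalization of strategic play

Call the litigants L1 (he) and L2 (she). Write $A_i$ for an affirmative by L$i$ and $B_i$ for a strike by L$i$. An *HAP method* is a word of length $|P|$ in these four letters, with $|J|$ affirmatives. At each step, the designated litigant seats or strikes someone who has not yet been acted on. Exponents denote repetition.

A *top set* of a ranking is an initial segment of it. A method is *D-proportional* (Droop-proportional) if each litigant, given any ranking, can guarantee that

$$|S\cap J|\ge q\quad\text{for every top set } S \text{ and integer } q \text{ with } |S|>\frac{q|P|}{|J|+1}.$$

Let $\rho=|P|/(|J|+1)-1$. Let $a_i$ and $b_i$ count L$i$'s affirmatives and strikes so far. Takatsuji (2026, Theorems 5–7) proves that a method is D-proportional if and only if, at every step and for $i\ne j$,

$$\rho\, a_j\le b_i\le \rho\, a_j+\rho+1. \tag{1}$$

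Each litigant has commonly known utilities $u_i:P\to\mathbb Z$ and receives $U_i=\sum_{v\in J}u_i(v)$. All moves are observed. To break ties, list the panel in any fixed order and add $2^{-j}$ to both utilities of its $j$th member. This preserves all strict comparisons between juries. Backward induction then yields a unique subgame perfect outcome, the *equilibrium jury*.

I report payoffs without the perturbation, and all results hold for every tie-breaking order. In any subgame, a litigant's equilibrium payoff is at least what he or she can guarantee there.

I use the two known reversal theorems in the following forms.

*Fact 1 (Moulin, 1983):* Suppose that $s+1$ people remain, that $s$ strikes follow, and that the survivor is seated. The equilibrium survivor is found by taking the strikes in reverse order, with each striker removing his or her worst remaining person.

*Proof:* Use induction on $s$, the case $s\le1$ being clear. Let $z$ and $z'$ be the last striker's worst and second-worst persons. Compare the game with the smaller game obtained by deleting $z$ and the last strike. By induction, a first move $v\ne z$ leads to the same survivor in both games. The first move $z$ leads to the same survivor as the first move $z'$ in the smaller game. So the first mover chooses among the same outcomes in both games, and the induction hypothesis applies to the smaller one. ∎

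*Fact 2 (Kohler and Chandrasekaran, 1971; Kalinowski et al., 2013):* Suppose that two agents with additive utilities and no ties pick items in a fixed order until none remain. The equilibrium allocation is found by taking the turns in reverse order and giving each mover the remaining item that the other agent values least.

## 4 One proportional method has a well-behaved equilibrium.

The following consequence of Fact 2 serves as a benchmark.

*Proposition 1:* For all $|P|>|J|$, there is a D-proportional method in which L1 has every affirmative and L2 has every strike. Its equilibrium jury depends only on the two rankings and meets the D-proportional quota of every top set of each litigant. It never contains one person while omitting another whom both litigants prefer.

*Proof:* Place L1's $j$th affirmative after exactly $\lceil\rho j\rceil$ strikes. There are $\rho(|J|+1)+1$ strikes in total, so (1) holds.

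This method is a picking sequence. L1 collects the jury and values it by $u_1$, while L2 collects the rest and values it by $-u_2$. By Fact 2, the outcome is found by going backward, seating L2's best remaining person at each affirmative and striking L1's worst remaining person at each strike. This depends only on rankings.

Suppose both litigants prefer $v$ to $v'$. The backward procedure cannot seat $v'$ while $v$ remains, nor strike $v$ while $v'$ remains. So it cannot both seat $v'$ and strike $v$.

Finally, let $S$ be a top set of L$i$. Adding a large constant to $u_i$ on $S$ does not change the rankings, so it does not change the jury. After this change L$i$ cares first about $|S\cap J|$. Since L$i$ can guarantee the quota, the jury meets it. ∎

## 5 A proportional method can seat jurors whom both litigants rank near the bottom.

*Theorem 2:* For every $k\ge2$, there are a D-proportional method with $|J|=k$ and $|P|=2k(k+1)$, and additive utilities, with the following property. The equilibrium jury contains $k-1$ people who are among L1's worst $k$ and among L2's worst $4k$. Both litigants strictly prefer each of $2k(k-1)$ struck panel members to each of these jurors.

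*Proof:* Let $r=k-1$ and $H=4k$. The panel is as follows.

| Group | Size | $u_1$ | $u_2$ |
|---|---|---|---|
| $O$ (ordinary) | $2kr$ | $-H$ | $H$ |
| $I$ (inferior) | $k$ | $-H-2$ | $H-2$ |
| $Z$ (disliked by both) | $2k$ | $-H-1$ | $-H-1$ |
| $F$ (favorable to L1) | $r$ | $H$ | $-H$ |
| $\nu$ (neutral) | $1$ | $0$ | $0$ |

From worst to best, L1 ranks $I,Z,O,\nu,F$ and L2 ranks $Z,F,\nu,I,O$. The method is

$$(B_1^{2k-1}A_2)^{r}\;B_1^{r}\,B_2^{2k}\,B_1^{k}\;A_2 .$$

It satisfies (1) with $\rho=2k-1$. Call the first $r$ rounds the *opening*. By Fact 1, the last juror is the survivor of three steps applied to those left after the opening:

1. L1 removes his worst $k$.
2. L2 removes her worst $2k$.
3. L1 removes his worst $r$.

In the *intended opening*, L1 strikes only members of $O$ and L2 seats only members of $I$. Step 1 then removes the last member of $I$ and $r$ members of $Z$. Step 2 removes the rest of $Z$ and all of $F$. Step 3 removes the last $r$ members of $O$. So $\nu$ survives, and the payoffs are $v_1=-r(H+2)$ and $v_2=r(H-2)$.

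*Lemma 2.1:* By striking only members of $O$ in the opening, L1 obtains at least $v_1$. He obtains at least $v_1+H$ if L2 seats anyone from $O\cup F\cup\{\nu\}$ in the opening.

*Proof:* The strategy is feasible because $|O|=(2k-1)r+r$, and it leaves at most $r$ members of $O$. Step 1 removes all of $I$, step 2 all of $Z$, and step 3 all of $O$. So the survivor is worth at least 0 to L1. Every other juror is worth at least $-H-2$, which gives the first claim. It also gives the second claim when L2 seats someone from $F\cup\{\nu\}$.

Suppose instead that she seats a member of $O$ and no one from $F\cup\{\nu\}$. Then at least $3k-(r-1)=2k+2$ members of $I\cup Z$ remain, so at least $k+2$ members of $Z$ survive step 1. Step 2 therefore removes at most $k-2$ members of $F$ and does not reach $\nu$. At most $r-1$ members of $O$ remain, so step 3 removes $\nu$. The survivor lies in $F$. ∎

*Lemma 2.2:* By seating a member of $I$ whenever possible in the opening, and a member of $O$ otherwise, L2 obtains at least $v_2$. She obtains at least $v_2+H$ if L1 strikes anyone outside $O$ in the opening.

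*Proof:* A member of $O$ is available at each of her opening moves. If L1 strikes only in $O$, the intended opening results.

Otherwise, at least $k$ of the $4k$ people outside $O$ are gone after the opening. Indeed, either all of $I$ is gone, or L2 has seated $r$ members of $I$ and L1 has struck another person outside $O$. At most one member of $I$ remains.

Step 1 either removes $k$ members of $I\cup Z$ or exhausts that set. In both cases it leaves at most $2k$ people outside $O$, none of them in $I$. Step 2 removes them all, so the survivor lies in $O$. ∎

The lemmas give $U_1\ge v_1$ and $U_2\ge v_2$ in equilibrium. Also, $v_1+v_2=-4r>-H$, while $U_1+U_2\le0$ for every jury. So neither litigant obtains $v_i+H$. No member of $Z$ is seated either, since that would give $U_1+U_2\le-2H-2$.

Suppose that equilibrium play departs from the intended opening, and consider the first departure. It does not seat a member of $Z$. So by the lemmas the other litigant, L$i$, can guarantee $v_i+H$ from that point on, a contradiction. The equilibrium jury therefore consists of $\nu$ and $r$ members of $I$. ∎

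*Intuition:* Each time L2 seats a member of $I$, she spares L1 a strike. The freed strike falls on a member of $Z$, whom she would otherwise have had to strike herself. She thus gains a strike by seating an inferior juror. The loss per seat is small in utility but large in rank, and proportionality is a statement about ranks.

## 6 Predicting the equilibrium jury is PSPACE-complete.

Let EQUILIBRIUM JURY be the following problem. Given an ordered panel, two integer utility functions, an HAP method and an integer $\tau$, decide whether the equilibrium jury gives $U_1\ge\tau$.

*Theorem 3:* EQUILIBRIUM JURY is PSPACE-complete. This holds even when utilities are bounded by a polynomial in $|P|$ and the method consists of affirmatives, then strikes, then one final affirmative.

*Proof:* The game tree has depth $|P|$, so depth-first backward induction uses polynomial space.

For hardness, take nonempty sets $C_1,\dots,C_m\subseteq\{1,\dots,n\}$. In the *Maker–Breaker game*, two players alternately take untaken vertices, with Maker first. Maker wins if he takes all of some $C_\sigma$. Deciding the winner is PSPACE-complete (Schaefer, 1978; see also Rahman and Watson, 2021). A winning strategy still wins if the opponent may pass, because the winner can imagine an arbitrary move in place of each pass. Put $C_0=\emptyset$.

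**The tests.** Set

$$G=4n+1,\quad R_1=3n+3m,\quad R_2=(n+1)(G+1)+R_1,\quad R=R_1+R_2,\quad L=R+G+1.$$

Give the indices $1,\dots,G$ the following names, in order:

$$e_0,\quad c_1,p_1,q_1,e_1,\quad\dots,\quad c_n,p_n,q_n,e_n .$$

Call the $e_i$ and $c_i$ *checks*. Define $\chi_g:\{0,\dots,R_1\}\to\{0,1\}$ as follows, with $\sigma$ ranging over $\{0,\dots,m\}$.

- $\chi_{e_i}(x)=0$ if and only if $x=n+3\sigma+i$ for some $\sigma$.
- $\chi_{c_i}(x)=0$ if and only if $x=n+3\sigma+i$ for some $\sigma$, or $x=n+3\sigma+i-1$ for some $\sigma$ with $i\notin C_\sigma$.
- $\chi_{p_i}(x)=1$ if and only if $x\equiv n+i\pmod 3$.
- $\chi_{q_i}(x)=1$ for all $x$.

Let $o_0=0$. Let $o_g=o_{g-1}$ if $g$ is some $q_i$, and $o_g=o_{g-1}+n+1$ otherwise. Put

$$\psi_g(x)=o_g+x+\chi_g(x).$$

Each $\psi_g$ is nondecreasing and takes values in $[0,R_2-n]$.

**The panel.** There are $G+1$ *segments*. Each contains $L-1$ *red* people and $L-1$ others, who are *blue* or *gray* as follows.

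- In segments $1$ and $G+1$, all the others are blue.
- For $1\le i\le n$, segment $c_i$ has exactly one blue person $t_i$, and segment $e_i$ has exactly one blue person $f_i$.
- No one else is blue.

The panel also contains *gates* $z_1,\dots,z_G$ and a *line* of people $\ell_s$, for $-R_2\le s\le R_1+G$.

**The utilities.** Let $K=nR_1+1$ and define weights

$$(\alpha_g,\beta_g)=\begin{cases}((n+1)K,\;0)&\text{if } g\text{ is a check},\\ (0,\;0)&\text{if } g=p_i,\\ (K,\;1)&\text{if } g=q_i.\end{cases}$$

Let $\Delta=2GR+1$, $\Pi=(\Delta+1)GR_2+1$ and $\Lambda=\Pi(R+G)+1$. In the table, every sum runs over $j=g,\dots,G$.

| Person | $u_1$ | $u_2$ |
|---|---|---|
| blue, segment $g$ | $H+\sum\Delta(\alpha_j+\beta_j)$ | $-\Lambda-\sum 2$ |
| gray, segment $g$ | $\Lambda$ | $-\Lambda-\sum 2$ |
| red, segment $g$ | $-\Lambda-\sum(\Delta\alpha_j+2)$ | $H-\sum(\Delta\beta_j+1)$ |
| gate $z_g$ | $1-\Lambda-\sum(\Delta\alpha_j+2)$ | $1-\Lambda-\sum 2$ |
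| $\ell_s$ | $s$ | $-\Pi s$ |

Let $M$ be the largest absolute value in the table when $H$ is replaced by 0, and set $H=2(R+1)M+1$. All of these numbers are polynomial in $n+m$.

From the bottom, L1's ranking begins with the reds of segment 1, then $z_1$, then the reds of segment 2, then $z_2$, and so on through the reds of segment $G+1$. Call this his *list*. L2's list is the same with blues and grays in place of reds. Each list has $N=(G+1)L-1$ members, and $z_g$ is at position $gL$ in both. Each litigant ranks the line directly above his or her list, and they rank the line in opposite orders.

**The method.** The *opening* is

$$(A_1A_2)^n\;A_1^{R_1-n}\;A_2^{R_2-n}.$$

For $g\le G$, let $w_g$ be a word with $L$ strikes by each litigant such that, for every $0\le x\le R_1$,

$$\text{L2's strike number } L-g+1-x \text{ in } w_g \text{ is preceded in } w_g \text{ by exactly } L-\psi_g(x) \text{ strikes of L1.} \tag{2}$$

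Such a word exists because $\psi_g$ is nondecreasing: earlier strikes of L2 are required to follow weakly fewer strikes of L1. Let $w_{G+1}=B_1^{L-1}B_2^{L-1}$.

The method consists of the opening, then the reverse of $w_1w_2\cdots w_{G+1}$, then $A_1$. Its length is $R+2N+1=|P|$, and $|J|=R+1$. By Fact 1, the last juror is found by running $w_1\cdots w_{G+1}$ sincerely on those left after the opening.

Let $X_g$ and $Y_g$ be the numbers of blues and reds, respectively, seated in the opening from segments $1,\dots,g$. Say that *test $g$ passes* if $Y_g\ge\psi_g(X_g)$.

*Lemma 3.1:* After any opening, the last juror is on the line. If the opening seats $R_1$ blues and $R_2$ reds, the last juror is $\ell_r$ for some $r\ge0$, and $r=0$ if and only if all tests pass.

*Proof:* In the sincere run each litigant has $N$ strikes, so both lists are removed entirely and the survivor is on the line. In particular, a line member is available at every step. So each litigant strikes only from his or her own list and from the line.

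Now suppose that the opening seats $R_1$ blues and $R_2$ reds. Let $r$ be the number of gates that L2 strikes. L1 uses $N-R_2-r$ strikes on his list and $R_2+r$ on the low end of the line. The survivor is therefore $\ell_r$.

Suppose that L1 strikes $z_1,\dots,z_{g-1}$. He reaches $z_g$ at his strike number $gL-Y_g$, which is his strike number $L-Y_g$ in $w_g$. L2 reaches it at her strike number $gL-X_g-(g-1)$, which is her strike number $L-g+1-X_g$ in $w_g$. By (2), he arrives first exactly when $L-Y_g\le L-\psi_g(X_g)$, that is, when test $g$ passes. Hence L1 strikes every gate if all tests pass. Otherwise, L2 strikes the gate of the first failed test. ∎

*Lemma 3.2:* In the equilibrium of any subgame, L1 seats only blues and L2 seats only reds during the rest of the opening.

*Proof:* There are at least $R$ blues and $R$ reds, so both colors are always available. L1's payoff is $H$ times the number of blue jurors, plus a term of absolute value at most $(R+1)M<H/2$. The same holds for L2 with reds.

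Use backward induction. By the induction hypothesis and Lemma 3.1, the numbers of blues and reds seated later do not depend on the current move. So the mover seats his or her own color. ∎

From now on I consider only histories in which each litigant seats his or her own color. Let $y_g$ be the number of L2's first $n$ affirmatives that fall in segment $g$. Once L1 has made all of his opening moves, define

$$\Phi=\sum_{i=1}^n X_{q_i},\qquad E=\sum_{\text{checks } g}\chi_g(X_g),\qquad W=\sum_{i=1}^n W_i,$$

where $W_i=\max\{0,\;y_{q_i}+\chi_{p_i}(X_{p_i})-1\}$. Note that $0\le\Phi\le nR_1<K$.

*Lemma 3.3:* From any such position, the equilibrium payoffs are

$$U_1=\kappa_1+\Delta\big(\Phi-KW-(n+1)KE\big)-\eta_1,\qquad U_2=\kappa_2-\Delta(\Phi+W)-\eta_2, \tag{3}$$

where $\kappa_1,\kappa_2$ do not depend on the position and $\eta_1,\eta_2\in\{0,\dots,\Delta-1\}$.

*Proof:* The rest of the opening belongs to L2. By Lemmas 3.1 and 3.2, she chooses reds to maximize

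$$U_2=R_2H-R_1\Lambda-2\sum_{g=1}^G X_g-\sum_{g=1}^G(\Delta\beta_g+1)Y_g-\Pi r. \tag{4}$$

Put $\hat Y_{q_i}=\psi_{q_i}(X_{q_i})+W_i$, and $\hat Y_g=\psi_g(X_g)$ for all other $g$.

Every completion that passes all tests has $Y_g\ge\hat Y_g$ for all $g$. This needs an argument only at $q_i$. There $X_{q_i}=X_{p_i}$ and $o_{q_i}=o_{p_i}$, so

$$Y_{q_i}\ge Y_{p_i}+y_{q_i}\ge\psi_{q_i}(X_{q_i})+y_{q_i}+\chi_{p_i}(X_{p_i})-1 .$$

L2 can attain $\hat Y$. To see this, I first verify that $\hat Y_g-\hat Y_{g-1}\ge y_g$ for all $g$, where $\hat Y_0=0$. At $g=q_i$ this follows from the definition of $W_i$. At $g=1$ it follows from $\hat Y_1>n$. At any other $g$,

$$\hat Y_g-\hat Y_{g-1}\ge(o_{g-1}+n+1+X_g)-(o_{g-1}+X_{g-1}+1+y_{g-1})\ge n-y_{g-1}\ge y_g .$$

Also, $\hat Y_G+y_{G+1}\le R_2$, and every segment has at least $R_2$ reds. So she can fill each segment to the required level and spend her other affirmatives in segment $G+1$.

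By the choice of $\Pi$, every passing completion is better for her than every failing one. Among passing completions, (4) is strictly decreasing in each $Y_g$. So she chooses $Y=\hat Y$, the last juror is $\ell_0$, and

$$U_1=R_1H-R_2\Lambda+\Delta\sum_{g=1}^G\big((\alpha_g+\beta_g)X_g-\alpha_gY_g\big)-2\sum_{g=1}^G Y_g .$$

Substituting $\hat Y$ here and in (4) gives (3), with

$$\kappa_1=R_1H-R_2\Lambda-\Delta\Big(nK+\sum_g\alpha_go_g\Big),\qquad \kappa_2=R_2H-R_1\Lambda-\Delta\Big(n+\sum_i o_{q_i}\Big).$$

The remainders $\eta_1=2\sum_g Y_g$ and $\eta_2=\sum_g(Y_g+2X_g)$ are at most $2GR=\Delta-1$. ∎

Call the set of L1's $R_1$ opening choices *legal* if $E=0$. I claim that the legal sets are exactly those that, for some $\sigma\in\{0,\dots,m\}$, consist of

- $n+3\sigma$ blues from segment 1;
- exactly one of $t_i,f_i$ for each $i$, and it is $t_i$ whenever $i\in C_\sigma$;
- $n+3(m-\sigma)$ blues from segment $G+1$.

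Such sets clearly have $E=0$. Conversely, suppose $E=0$. Check $e_0$ determines $\sigma$. The difference $X_{e_i}-X_{e_{i-1}}$ lies in $\{0,1,2\}$ and is congruent to 1 modulo 3, so it equals 1. Check $c_i$ then requires $t_i$ whenever $i\in C_\sigma$. This proves the claim.

Say that vertex $i$ is *claimed* once $t_i$ is seated. Say that it is *blocked* once one of L2's first $n$ affirmatives has fallen in segment $q_i$. For a legal set, $\chi_{p_i}(X_{p_i})=1$ exactly when $i$ is claimed. Moreover,

$$\Phi=\Phi_0+3n\sigma+\#\{\text{claimed vertices}\},\qquad\text{where }\ \Phi_0=\sum_{i=1}^n(n+i-1). \tag{5}$$

Now consider positions $h$ up to the end of L1's opening moves, and call those at the end *terminal*. Using the choices made so far, put

$$W(h)=\sum_{i=1}^n\max\{0,\;y_{q_i}+\mathbf 1[i\text{ is claimed}]-1\}.$$

This quantity never decreases during play and is at most $n$. At a terminal position with a legal set, it equals $W$.

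Call $h$ *sound* if L1's choices extend to a legal set without newly claiming a blocked vertex. Call a move from a sound position *clean* if it leads to a sound position and does not increase $W(h)$.

During the first $2n$ moves, a position is sound exactly when no pair $\{t_i,f_i\}$ has been seated in full. Indeed, L1 can then finish with $\sigma=0$, using $f_i$ for each untouched pair. So L2's moves preserve soundness. At a sound nonterminal position the mover always has a clean move: L1 can follow his extension, and L2 can *pass* by choosing from segment $G+1$.

Let the *clean game* be the zero-sum game in which only clean moves are allowed, L1 maximizes $\Phi$, and L2 minimizes it. Let $V(h)$ be its value at $h$.

*Lemma 3.4:* From every sound position $h$, equilibrium play in the HAP game gives $E=0$, $W=W(h)$ and $\Phi=V(h)$.

*Proof:* Use backward induction, the terminal case being immediate. Since $0\le\eta_i<\Delta$, the remainders in (3) cannot reverse a strict comparison between the expressions that multiply $\Delta$.

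Suppose that L1 moves. A clean move to $h'$ gives his expression the value $V(h')-KW(h)\ge-KW(h)$. After an unclean move, every continuation has $E\ge1$ or $W\ge W(h)+1$. Since $W(h)\le n$ and $\Phi<K$, his expression is then less than $-KW(h)$. So he makes a clean move that maximizes $V(h')$.

Suppose that L2 moves. Each of her moves leads to a sound position $h'$, so by induction she minimizes $V(h')+W(h')$. An unclean move is a choice in a segment $q_i$ whose vertex $i$ is already claimed or already blocked. It leaves the same future clean moves as a pass, apart from the names of reds within segments. So it has the same $V$ as a pass and a larger $W$, and she rejects it. She therefore makes a clean move that minimizes $V(h')$. ∎

*Lemma 3.5:* The value of the clean game is at least $\Phi_0+3n$ if Maker wins, and at most $\Phi_0+n$ if Breaker wins.

*Proof:* During the first $n$ rounds, read a new claim as a move by Maker, a new block as a move by Breaker, and any other clean move as a pass. Clean play never makes a vertex both claimed and blocked.

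If Maker wins, L1 follows a winning strategy and claims all of some $C_\sigma$, with $\sigma\ge1$, within $n$ moves. He then completes a legal set for this $\sigma$, using $f_i$ for every unclaimed $i$. All of these moves are clean, and (5) gives $\Phi\ge\Phi_0+3n$.

If Breaker wins, L2 follows a winning strategy and blocks a vertex in each of $C_1,\dots,C_m$ within $n$ moves. These moves are clean, and the blocked vertices are never claimed. The final legal set therefore has $\sigma=0$, and (5) gives $\Phi\le\Phi_0+n$. ∎

The initial position is sound and has $W(h)=0$. By Lemmas 3.3–3.5, Maker wins if and only if the equilibrium jury gives

$$U_1\ge\tau:=\kappa_1+\Delta(\Phi_0+3n-1)+1 .$$

The panel, the utilities, the method and $\tau$ can all be computed in polynomial time. ∎

*Intuition:* Seating a person whom the opponent dislikes frees one of the opponent's strikes. This shifts the race to leave each gate for the other side to strike, and L2 must answer L1's choices with choices of her own to protect the last seat. The order of the strikes determines how many answers she needs. Her answers are costly to L1, so they act as a schedule of penalties. Her early affirmatives commit her to additional penalties, which is how she blocks a vertex.

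## 7 Hardness persists for nearly proportional methods.

The methods in Theorem 3 are far from proportional. Call a method *proportional up to $s$ seats* if each litigant, given any ranking, can guarantee $|S\cap J|\ge\frac{|J|}{|P|}|S|-s$ for all top sets $S$ at once.

*Theorem 4:* For every fixed $\varepsilon>0$, EQUILIBRIUM JURY remains PSPACE-hard, with polynomially bounded utilities, on methods that are proportional up to $|J|^\varepsilon$ seats.

*Proof:* Take an instance constructed in Theorem 3, with panel $P_0$ of size $N_0$. Let $t=N_0^{\lceil1/\varepsilon\rceil}$ and $C=1+2\sum_{v\in P_0}(|u_1(v)|+|u_2(v)|)$. Add people $d_1,\dots,d_{2t}$ with

$$u_1(d_j)=-u_2(d_j)=(2t+1-j)C,$$

and put the prefix $(A_1B_2)^t$ in front of the method.

*The equilibrium.* Let $T$ be the total $u_1$-value of the new people who are seated. It is a multiple of $C$, and the two payoffs differ from $T$ and $-T$ by less than $C/2$. Let $T^*=\sum_{j\text{ odd}}u_1(d_j)$.

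At step $j$ of the prefix, some $d_{j'}$ with $j'\le j$ is available. By always acting on the available new person of lowest index, L1 guarantees $T\ge T^*$ and L2 guarantees $T\le T^*$. So $T=T^*$ in equilibrium.

Suppose that $j\le2t$ is the first step at which equilibrium play does not act on $d_j$. The opponent moves next; this holds for $j=2t$ as well, since the original method begins with $A_1$. The opponent can act on $d_j$ and then continue as above. This guarantees a value of $T$ at least $C$ better for that litigant than $T^*$, a contradiction.

So the prefix acts on exactly the new people, and the original game follows. Replacing $\tau$ by $\tau+T^*$ preserves the answer.

*The guarantee.* We have $|P|=2t+N_0$ and $t\le|J|\le t+N_0$. So for every set $S$, the share $\frac{|J|}{|P|}|S|$ is within $N_0/2$ of $|S|/2$.

Let $S$ be any top set of a litigant who plays sincerely. During the prefix, L1 would seat at least $\min\{t,|S|/2\}\ge(|S|-N_0)/2$ members of $S$. L2 would strike at least $\min\{t,(|S^C|-1)/2\}\ge(|S^C|-N_0)/2$ members of the complement $S^C$, so at most $(|S^C|+N_0)/2$ of them are seated. In both cases, $S$ falls short of its share by at most $N_0\le|J|^\varepsilon$ seats. ∎

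## 8 Conclusion

Proportionality describes what a litigant can secure, and methods that satisfy it can behave very differently in equilibrium. With additive utilities and complete information, the D-proportional method in which one side seats and the other strikes always delivers the guarantee. Another D-proportional method can fill all seats but one with people whom both sides rank near the bottom of a large panel. For HAP methods in general, and even for nearly proportional ones, predicting the jury is PSPACE-hard.

I have not proved hardness for exactly proportional methods. Those methods give L1 strikes between L2's affirmatives, and he could use them to pass her tests for her and so avoid the penalties on which the reduction rests. The complexity of that case remains open.
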